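# Multiple break detection in correlations when means and variances move

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlations between financial returns tend to change when volatilities are unstable as well. A procedure is proposed that estimates the number and the positions of correlation breaks while means and variances drift and jump. Four moments suffice, and the number, sizes and spacings of the breaks may depend on the sample size. For independent or finitely dependent data, the smallest detectable break is determined up to a constant factor at every spacing. It is the sum of the usual stochastic term and a floor equal to the squared speed of the means and variances. The floor is also determined under geometric mixing and under a mere bound on the variances of weighted sums, and it differs in the three cases. Under geometric mixing and finite dependence, the breaks are dated at the optimal rate.

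## 1. Introduction and Summary

Periods in which correlations between returns change are usually periods in which variances change too. Wied, Krämer and Dehling (2012) give a CUSUM test for a constant correlation, and Galeano and Wied (2014) combine it with binary segmentation. Their main result, Theorem 2, states that the number and the relative positions of the change points are estimated consistently. It assumes constant means and variances, a fixed number of changes of fixed size, and a dominating change point in every interval that contains a change. It gives no rate. Galeano and Wied (2017) extend the method to correlation matrices.

Constant variances matter for that method. Suppose the correlation is always $0.5$ and one variance jumps from $1$ to $4$ in the middle of the sample. Then the full-sample correlation tends to about $0.474$, and a break is reported where there is none.

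Later work relaxes these restrictions in two directions. The first concerns moving means and variances. Dette, Wu and Zhou (2019) test for a change in correlation and date a single change. They assume at least eight moments, and means and variances with Lipschitz second derivatives, apart from one jump in the variance. Mies (2023) tests for changes in smooth functions of local moments under more general nonstationarity. Zhao, Jiang and Shao (2022) segment piecewise stationary series with respect to a chosen parameter, such as the correlation.

The second direction concerns optimality with many change points. Verzelen et al. (2023) give optimal detection and localization rates for the mean. Cho and Kirch (2022) and Cai and Zhou (2026) treat mean changes with dependent errors. Luo et al. (2026) localize changes in piecewise constant moments of sub-Gaussian series at the optimal rate, counting every change of a mean or a variance as a break. None of these papers determines which correlation breaks can be recovered when means and variances move.

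This paper answers that question. Let $T$ be the sample size, $\delta_k$ the size of the $k$-th change, and $\Delta_k$ its distance to the nearest other change or end of the sample. Let the means and variances move by at most $r$ per observation, apart from occasional jumps. For independent or finitely dependent data with four moments, all changes are recovered with high probability if

$$\delta_k\ \ge\ C\left(\sqrt{\frac{\log(eT/\Delta_k)}{\Delta_k}}+r^2\right)\qquad\text{for all }k,$$

and the $k$-th dating error is $O_P(\delta_k^{-2})$. Both statements are optimal up to constants. In particular, changes of order $T^{-1/2}$ between long segments remain detectable when the variances are only $1/4$-Hölder, or have of order $\sqrt T$ evenly spaced jumps. We also find what replaces $r^2$ in two wider dependence classes. The wider of these contains the model of Galeano and Wied (2014), whose conclusion we obtain without constant means, constant variances or dominating change points.

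Several tools are borrowed. Selecting the shortest significant intervals from a fixed family follows Baranowski, Chen and Fryzlewicz (2019), Kovács et al. (2023) and Pilliat, Carpentier and Verzelen (2023). Estimating a power series without bias by products of independent observations is a known Monte Carlo device; see Chopin, Crucinio and Singh (2024). Taking medians over groups goes back to Nemirovsky and Yudin (1983). The exponent $1/4$, and lower bounds based on a random nuisance function, are familiar from variance estimation with an unknown mean (Wang et al., 2008).

Section 2 describes the model and the procedure, Section 3 states the results, and Section 4 concludes. The Appendix defines the local estimator and contains the proofs.

## 2. An algorithm for counting and dating change points

We observe $Z_t=(X_t,Y_t)$, $t=1,\dots,T$, with correlation $\rho_t$. Put

$$U_t=(X_t,Y_t,X_t^2,Y_t^2,X_tY_t),\qquad \theta_t=(\mathsf EX_t,\mathsf EY_t,\operatorname{Var}X_t,\operatorname{Var}Y_t).$$

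The change points $\tau_1<\dots<\tau_\ell$ are the times $\tau$ with $\rho_\tau\ne\rho_{\tau+1}$. Set $\tau_0=0$ and $\tau_{\ell+1}=T$, let $\rho^{(k)}$ be the correlation on $(\tau_k,\tau_{k+1}]$, and define

$$\delta_k=|\rho^{(k)}-\rho^{(k-1)}|,\qquad \Delta_k=\min(\tau_k-\tau_{k-1},\ \tau_{k+1}-\tau_k).$$

Intervals of times are sets of integers. An interval *contains the change point* $\tau$ if it includes both $\tau$ and $\tau+1$. It is *homogeneous* if it contains no change point.

Fix $A\ge1$ and $\alpha\in(0,1]$. The speed $r\in[0,1]$ may depend on $T$. Throughout, $c$ and $C$ denote positive constants that depend only on $A$ and $\alpha$ and may change from line to line.

**Assumption 1.** For all $t$, the fourth moments of $X_t$ and $Y_t$ are at most $A$ and their variances are at least $1/A$. For all times $t_0<\dots<t_N$,

$$\sum_{j=1}^N|\theta_{t_j}-\theta_{t_{j-1}}|^2\le A+r^2\sum_{j=1}^N(t_j-t_{j-1})^{2\alpha}.\tag{1}$$

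Already $r=0$ allows means and variances of bounded variation, and $1/2$-Hölder functions of $t/T$. An $\alpha$-Hölder function of $t/T$ with finitely many jumps is covered by $r\asymp T^{-\alpha}$. For $\alpha\ge1/2$, bounded paths may also jump once in every $C/r^2$ observations. Other features of the distribution of $Z_t$ may vary arbitrarily with $t$.

Let $\beta(k)$ be the largest total variation distance, over $t$, between the joint law of $(Z_s)_{s\le t}$ and $(Z_s)_{s\ge t+k}$ and the product of their laws.

**Assumption 2.** One of the following conditions holds.

- ($\mathcal W$) For all real $a_1,\dots,a_T$ and each coordinate $i$,
$$\operatorname{Var}\Big(\sum_t a_tU_{t,i}\Big)\le A\sum_t a_t^2.\tag{2}$$
- ($\mathcal G$) Condition (2) holds, and $\beta(k)\le Ae^{-k/A}$ for all $k\ge1$.
- ($\mathcal F$) $\beta(k)=0$ for $k>A$.

We use $\mathcal W,\mathcal G,\mathcal F$ also for the classes of distributions satisfying Assumption 1 and the respective condition. Up to the value of $A$, we have $\mathcal F\subset\mathcal G\subset\mathcal W$.

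The procedure uses a local estimator $\hat\rho(I,u)$, defined in Appendix A.1, which aims at accuracy $u\in(0,1]$ on a homogeneous interval $I$. It also uses a number $\kappa\ge1$, which plays the role of a squared critical value. For real $n\in(0,T]$ and $x>0$ put

$$L_n=\log\frac{eT}{n},\qquad K_n=\kappa\,\frac Tn\,L_n^3,\qquad \omega=\frac{2\alpha}{1+2\alpha},\qquad h(x)=\frac{\log(e+x)}x .$$

The function $h$ is decreasing, and we set $h(\infty)=0$. The floor $\psi$, the tolerance $w(n)$ and the error level $\pi$ are given in the following table. Here $\psi=0$ if $r=0$, and $C_0$ is a sufficiently large constant depending on $A$ and $\alpha$.

| Class | $\psi$ | $w(n)$ | $\pi$ |
|---|---|---|---|
| $\mathcal W$ | $r^{2/(1+2\alpha)}$ | $\sqrt{K_n/n}+\psi K_n^{\omega}$ | $h(\kappa)$ |
| $\mathcal G$ | $r^2\log^{2\alpha}(e/r)$ | $C_0\big(\sqrt{(L_n+\kappa)/n}+\psi\big)$ if $n\ge C_0(L_n+\kappa)^2$, otherwise $\infty$ | $e^{-\kappa}$ |
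| $\mathcal F$ | $r^2$ | $C_0\big(\sqrt{(L_n+\kappa)/n}+\psi\big)$ | $e^{-\kappa}$ |

A *dyadic* interval is an interval $((i-1)n,in]\subset(0,T]$ with $i$ an integer and $n\in\{1,2,4,\dots\}$. It is *active* if $w(n)\le1$. We write $\hat\rho(I)=\hat\rho(I,w(n))$ for active intervals and $\hat\rho(I)=0$ for the others.

The algorithm has four steps.

1. Consider all triples $I,I',I''$ of consecutive active dyadic intervals with a common length $n$. Flag $I\cup I'\cup I''$ if $|\hat\rho(I)-\hat\rho(I'')|>2w(n)$.

2. Go through the flagged intervals in order of increasing length, with ties taken from left to right. Keep an interval if it is disjoint from all those kept before. Call the kept intervals $H_1,\dots,H_{\hat\ell}$, from left to right. This defines $\hat\ell$.

3. The kept intervals leave gaps numbered $0,\dots,\hat\ell$. Put $\hat\rho^{(k)}=\hat\rho(I)$, where $I$ is the leftmost longest dyadic interval in the $k$-th gap. Put $\hat\rho^{(k)}=0$ if the gap is empty.

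4. For $k=1,\dots,\hat\ell$, put $\hat\delta_k=|\hat\rho^{(k)}-\hat\rho^{(k-1)}|$. Let $u$ be the largest of $1,\frac12,\frac14,\dots$ that does not exceed $\hat\delta_k/4$, with $u=1$ if $\hat\delta_k=0$. Call a dyadic interval $I$ *early* if $\hat\rho(I,u)$ is closer to $\hat\rho^{(k-1)}$ than to $\hat\rho^{(k)}$. Start with the window $H_k$, divided into its three parts, and repeat the following.

   (a) If the window is $(t_0,t_1]$ and its parts have length $n$, put $t=t_0+n\cdot\#\{\text{early parts}\}$. Parts that leave the sample are not early.

   (b) If $n=1$, stop and return $\hat\tau_k=t$. Otherwise take the new window $(t-n,t+n]$, divided into four parts of length $n/2$.

The analysis needs the local estimator to be accurate only on homogeneous intervals. This is why no change has to dominate the others.

## 3. Finite-sample and asymptotic results

The first theorem describes the local estimator.

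**Theorem 1.** *Let Assumptions 1 and 2 hold. Let $I$ be a homogeneous interval of length $n$ with correlation $\rho$, and let $0<u\le1$. In $\mathcal G$ and $\mathcal F$ assume $u\ge C_1\psi$, where $C_1$ is a sufficiently large constant. Then*

$$\mathsf P(|\hat\rho(I,u)-\rho|>u)\le Cp(n,u),\qquad 
p(n,u)=\begin{cases}h(nu^2)+h\big((u/\psi)^{1/\omega}\big)&\text{in }\mathcal W,\\ e^{-cnu^2}+e^{-c\sqrt n}&\text{in }\mathcal G,\\ e^{-cnu^2}&\text{in }\mathcal F.\end{cases}$$

To recover all changes, each must be large enough relative to its own spacing.

**Assumption 3.** $\delta_k\ge8\,w(\Delta_k/48)$ for $k=1,\dots,\ell$.

Under this assumption, let $n_k$ be the smallest of $1,2,4,\dots$ with $w(n_k)\le\delta_k/8$. The next theorem is the main result. It holds for every $T$ and every $\ell\ge0$.

**Theorem 2.** *Under Assumptions 1 and 2, there is an event $E$ with $\mathsf P(E)\ge1-C\pi$ on which every $H_k$ contains a change point, so that $\hat\ell\le\ell$. If Assumption 3 holds as well, then on $E$*

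$$\hat\ell=\ell,\qquad |\hat\tau_k-\tau_k|<5n_k<\Delta_k/4,\qquad |\hat\rho^{(k)}-\rho^{(k)}|\le w\big((\tau_{k+1}-\tau_k)/8\big)$$

*for all $k$. Moreover, for $k=1,\dots,\ell$ and $z\ge1$,*

$$\mathsf P\big(E,\ \delta_k^2|\hat\tau_k-\tau_k|>z\big)\le C\begin{cases}h(z)+h\big((\delta_k/\psi)^{1/\omega}\big)\log T&\text{in }\mathcal W,\\ e^{-c\sqrt z}&\text{in }\mathcal G,\\ e^{-cz}&\text{in }\mathcal F.\end{cases}\tag{3}$$

In $\mathcal F$ with $\kappa\to\infty$, a union bound gives $\max_k\delta_k^2|\hat\tau_k-\tau_k|=O_P(\log(\ell+1))$. For a fixed configuration of changes we obtain the following.

**Corollary 1.** *Let $\ell$ and the $\delta_k$ be fixed, and let the $\tau_k/T$ tend to distinct points of $(0,1)$. Let the distributions belong to $\mathcal W$ with $r=r_T\to0$. Choose $\kappa\to\infty$ with $\kappa/T\to0$ and $\psi\kappa^\omega\to0$. Then $\mathsf P(\hat\ell=\ell)\to1$, and $(\hat\tau_k-\tau_k)/T$ and $\hat\rho^{(k)}-\rho^{(k)}$ tend to zero in probability. If $r_T=O(T^{-\varepsilon})$ for some $\varepsilon>0$, then $\hat\tau_k-\tau_k=O_P(1)$.*

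*The assumptions of Theorem 2 of Galeano and Wied (2014) imply these conditions on the data, with $r=0$.*

In $\mathcal W$ the procedure does not use $A$. For $r=0$, the conditions on $\sqrt\kappa$ are exactly those that Galeano and Wied place on their critical values.

We turn to optimality. Define

$$\delta_*(\Delta)=\begin{cases}\sqrt T/\Delta+\psi\,(T/\Delta)^\omega&\text{in }\mathcal W,\\[2pt] \sqrt{L_\Delta/\Delta}+\psi&\text{in }\mathcal G\text{ and }\mathcal F.\end{cases}$$

**Theorem 3.** *There are constants $A_0$ and $c_0>0$, depending at most on $\alpha$, such that the following holds for $A\ge A_0$, each of the three classes, and every integer $1\le\Delta\le T/3$.*

*(a) Let $0<\delta\le c_0\min(1,\delta_*(\Delta))$. For every estimator $\tilde\ell$, the class contains a distribution with $\mathsf P(\tilde\ell\ne\ell)\ge1/4$ that has either no change point, or two change points with $\delta_k=\delta$ and $\Delta_k=\Delta$.*

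*(b) Let $T^{-1/2}\le\delta\le1/2$. For every estimator $\tilde\tau$, the class contains a distribution with a single change, of size $\delta$ and at $\tau\in[T/4,3T/4]$, such that $\mathsf P(\delta^2|\tilde\tau-\tau|\ge1/16)\ge1/4$.*

*(c) Let $0<r\le1/2$. There is a distribution $\mathsf Q$ with independent observations, constant means and variances, and two change points with $\Delta_k=\Delta$ and $\delta_k\ge r^2/1280$, that has the following property. If $\mathsf P(\tilde\ell>0)\le\varepsilon$ for all members of the class without change points, then $\mathsf Q(\tilde\ell>0)\le\varepsilon$.*

To compare Theorems 2 and 3, fix $\kappa$ so that $C\pi$ is as small as desired, and let the constants in this comparison depend on $\kappa$.

- In $\mathcal F$, Assumption 3 follows from $\delta_k\ge C\delta_*(\Delta_k)$. It is therefore optimal up to a constant at every spacing.
- In $\mathcal G$, the same holds whenever $\Delta_k\ge CL_{\Delta_k}^2$.
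- In $\mathcal W$, it follows from $\delta_k\ge CL_{\Delta_k}^2\delta_*(\Delta_k)$. The extra factor is bounded when $\Delta_k\asymp T$.

For example, let the spacings be of order $T$ and let the means and variances be piecewise $\alpha$-Hölder in $t/T$, so that $r\asymp T^{-\alpha}$. The paths used in the proof of Theorem 3 are of this kind. The smallest detectable change then has the following order.

| Class | Smallest detectable change | Of order $T^{-1/2}$ exactly when |
|---|---|---|
| $\mathcal W$ | $T^{-1/2}+T^{-2\alpha/(1+2\alpha)}$ | $\alpha\ge1/2$ |
| $\mathcal G$ | $T^{-1/2}+(\log T/T)^{2\alpha}$ | $\alpha>1/4$ |
| $\mathcal F$ | $T^{-1/2}+T^{-2\alpha}$ | $\alpha\ge1/4$ |

Part (a) also shows that the condition $r_T\to0$ in Corollary 1 cannot be dropped. Part (c) explains why $r$ is an input of the procedure. Any method that controls false alarms at speed $r$ misses some changes of order $r^2$, even when the means and variances are in fact constant.

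Finally, let $Z_t$ have $d\ge2$ coordinates, every pair of which satisfies Assumptions 1 and 2 with the same constants and class. Let the $\tau_k$ be the change points of the correlation matrix, and let $\delta_k$ be the largest absolute change of an entry at $\tau_k$. In Step 1, flag an interval if some pair flags it. Carry out Step 3 for every pair, and Step 4 for a pair with the largest estimated change.

**Corollary 2.** *Theorem 2 holds for correlation matrices, entrywise, with both probability bounds multiplied by $d^2$. In $\mathcal G$ and $\mathcal F$, Theorem 3(a) holds with $L_\Delta$ replaced by $\log(edT/\Delta)$.*

Adding $2\log d$ to $\kappa$ thus shows that the detection boundary in $\mathcal F$ is $\sqrt{\log(edT/\Delta)/\Delta}+r^2$.

## 4. Conclusions

Correlation breaks can be counted and dated under four moments while means and variances move. The movement creates a floor below which changes cannot be detected reliably, however long the segments are. The height of this floor depends on the serial dependence that is allowed, because a drifting variance can imitate dependence in the squared observations.

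Some limitations remain. The procedure needs $r$ and $\alpha$, and in $\mathcal G$ and $\mathcal F$ also $A$. The constants have not been optimized, and no simulations are reported. We do not claim that the minimal spacing in $\mathcal G$, the logarithmic factors in $\mathcal W$, or the dependence of the dating error on $d$ are optimal.

## A. Appendix

### A.1. The local estimator $\hat\rho(I,u)$

Let $I$ have length $n$.

**Class $\mathcal W$.** Put

$$x=\min\big(nu^2,(u/\psi)^{1/\omega}\big)=u\min\big(nu,(u/r^2)^{1/(2\alpha)}\big),\qquad g=\max\Big(1,\Big\lfloor\frac{x}{u\log(e+x)}\Big\rfloor\Big).$$

Then $g\le n$. Take the first $N=\lfloor n/g\rfloor$ consecutive blocks of length $g$ in $I$. The estimator is the average of their sample correlations, where an undefined sample correlation counts as zero.

**Classes $\mathcal G$ and $\mathcal F$.** Put $n_0=\lceil D/u^2\rceil$, where $D$ is a large constant fixed in the proof. Put $g=\lceil A\log(40An_0)\rceil$ in $\mathcal G$ and $g=\lceil A\rceil$ in $\mathcal F$. Then $g\le C\sqrt{n_0}$ with $C$ independent of $D$, so $4g\le n_0$ for large $D$.

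We first define a statistic $S$ on a *stretch* of $n_0$ consecutive observations. Take the first $N=\lfloor n_0/(4g)\rfloor$ consecutive *cells* of length $4g$ in the stretch. Let the blocks $B_j$ and $B_j'$ be the first and third quarters of cell $j$, and put

$$V_j^{xy}=\frac1{2g^2}\sum_{s\in B_j}\sum_{t\in B_j'}(X_s-X_t)(Y_s-Y_t).$$

Define $V_j^x$ and $V_j^y$ in the same way from $(X_s-X_t)^2$ and $(Y_s-Y_t)^2$. Let $\lambda=1/(4A^2)$. Let $b_i=\binom{2i}i4^{-i}\in(0,1]$, so that $\sum_ib_iz^i=(1-z)^{-1/2}$ for $|z|<1$. Put

$$P_j=\sum_{i=0}^{j-1}b_i\prod_{l=1}^i(1-\lambda V^x_{j-l}),\qquad Q_j=\sum_{i=0}^{N-j}b_i\prod_{l=1}^i(1-\lambda V^y_{j+l}),\qquad S=\frac\lambda N\sum_{j=1}^NP_jV_j^{xy}Q_j .$$

Thus the covariance is estimated in cell $j$, one inverse standard deviation from the cells to its left, and the other from the cells to its right.

Let $n_+=\max(n_0,\lceil\sqrt n\rceil)$ in $\mathcal G$ and $n_+=n_0$ in $\mathcal F$. Take the first $M=\lfloor n/(2n_+)\rfloor$ consecutive pieces of length $2n_+$ in $I$, and compute $S$ on the first $n_0$ points of each. The estimator is the lower median of these $M$ values, or zero if $M=0$.

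### A.2. Proof of theorems

*Proof of Theorem 1.*

For an interval $J$ put $\operatorname{osc}(J)=\max_{s,t\in J}|\theta_s-\theta_t|$. If $J_1,\dots,J_N$ are consecutive intervals of length at most $8g$, then

$$\sum_{j=1}^N\operatorname{osc}(J_j)^2\le C(1+Nr^2g^{2\alpha}).\tag{4}$$

To see this, choose in each $J_j$ two points, possibly equal, that attain the oscillation. Apply (1) to these at most $2N$ points, whose successive distances are at most $16g$.

Let $m_t=\mathsf EU_t$, and for $m\in\mathbb R^5$ let

$$f(m)=\frac{m^{(5)}-m^{(1)}m^{(2)}}{\sqrt{\big(m^{(3)}-(m^{(1)})^2\big)\big(m^{(4)}-(m^{(2)})^2\big)}}.$$

All $m_t$ lie in the compact convex set where $|m|\le C$ and both factors under the root are at least $1/A$. The function $f$ is smooth near this set.

On $I$ we have $f(m_t)=\rho$. Since $\rho$ and $\theta_t$ determine $m_t$ smoothly, we also have $|m_s-m_t|\le C|\theta_s-\theta_t|$ on $I$. Let $\bar m$ be an average of some of the $m_t$ with $t\in J\subset I$. Expand each $f(m_t)$ around $\bar m$ and average. The linear terms cancel, so

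$$|f(\bar m)-\rho|\le C\operatorname{osc}(J)^2.\tag{5}$$

**Class $\mathcal W$.** Let $\bar U_j$ be the mean of $U_t$ over block $j$, let $\bar m_j=\mathsf E\bar U_j$, and let $R_j$ be the sample correlation of the block. Then

$$|R_j-f(\bar m_j)-\nabla f(\bar m_j)\cdot(\bar U_j-\bar m_j)|\le C|\bar U_j-\bar m_j|^2.$$

For $|\bar U_j-\bar m_j|\le c$ this is Taylor's theorem, because then $R_j=f(\bar U_j)$. Otherwise it follows from $|R_j|\le1$.

Average over $j$. By (2), the averaged linear term has variance at most $C/n$, and the averaged remainder has absolute mean at most $C/g$. By (4) and (5), the average of the $f(\bar m_j)$ is within $C(g/n+r^2g^{2\alpha})$ of $\rho$.

If $x$ exceeds a large constant, the definition of $g$ gives

$$\frac gn\le\frac u{\log(e+x)},\qquad r^2g^{2\alpha}\le\frac u{\log^{2\alpha}(e+x)},\qquad \frac1{gu}\le2h(x).$$

The deterministic error is then at most $u/3$. By the inequalities of Chebyshev and Markov, the error probability is at most $C/(nu^2)+C/(gu)\le Cp(n,u)$. For smaller $x$ the claim is trivial, because $p(n,u)\ge h(x)\ge c$.

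**Classes $\mathcal G$ and $\mathcal F$.** We study one stretch in two steps and then take the median.

*Step 1: the deterministic error.* Each of $V_j^x,V_j^y,V_j^{xy}$ is a polynomial in the means of $U_t$ over $B_j$ and $B_j'$. For example, with a prime marking the second block,

$$V_j^{xy}=\tfrac12\big(\overline{XY}+\overline{XY}'\big)-\tfrac12\big(\bar X\bar Y'+\bar X'\bar Y\big).$$

Let $v_j^x,v_j^y,v_j^{xy}$ be the values of these polynomials at the expected block means $m$ and $m'$. With $\bar m=(m+m')/2$ and $\mu=(m-m')/2$,

$$v_j^x=\bar m^{(3)}-(\bar m^{(1)})^2+(\mu^{(1)})^2,\qquad v_j^{xy}=\bar m^{(5)}-\bar m^{(1)}\bar m^{(2)}+\mu^{(1)}\mu^{(2)},$$

and similarly for $v_j^y$. In particular, $v_j^x$ and $v_j^y$ lie in $[1/A,2A]$.

Let $J_j$ be the union of cells $j$ and $j+1$, with $J_N$ the last cell alone. The last display and (5) give

$$\frac{v_j^{xy}}{\sqrt{v_j^xv_j^y}}=\rho+O(\operatorname{osc}(J_j)^2),\qquad |v_{j+1}^x-v_j^x|+|v_{j+1}^y-v_j^y|\le C\operatorname{osc}(J_j).\tag{6}$$

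Put $\Omega=1+\sum_j\operatorname{osc}(J_j)^2$. Applying (4) to even and odd $j$ separately gives $\Omega\le C(1+Nr^2g^{2\alpha})$.

Let $\bar P_j,\bar Q_j,\bar S$ be $P_j,Q_j,S$ with every $V$ replaced by the corresponding $v$. Write $v_j=v_j^x$ and $e_j=\sqrt{\lambda v_j}\,\bar P_j-1$. We claim that

$$\Big|\sum_je_j\Big|+\sum_je_j^2\le C\Omega.\tag{7}$$

Each $e_j$ is of first order in the increments of $v$. The point of (7) is that the first-order parts telescope.

Let $q=\sqrt{1-\lambda/A}<1$, so that $0<1-\lambda v\le q$ for $v\in[1/A,2A]$. For sequences $y=(y_1,y_2,\dots)$ in this range, put

$$\Lambda(y)=\sum_{i\ge0}b_i\prod_{l=1}^i(1-\lambda y_l).$$

Then $\Lambda(v,v,\dots)=(\lambda v)^{-1/2}$. Termwise differentiation gives

$$|\partial_l\Lambda|\le Cq^l,\qquad |\partial_l\partial_{l'}\Lambda|\le Cq^{\max(l,l')}\le Cq^{(l+l')/2}.$$

Set $v_j=v_1$ for $j\le0$. Then $\bar P_j=\Lambda(v_{j-1},v_{j-2},\dots)+O(q^j)$. By Cauchy–Schwarz and (6),

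$$\sum_{j=1}^N(v_{j-l}-v_j)^2\le Cl^2\Omega.\tag{8}$$

The bound on the first derivatives gives $|e_j|\le Cq^j+C\sum_lq^l|v_{j-l}-v_j|$. Hence the $e_j$ are bounded, and (8) yields $\sum_je_j^2\le C\Omega$.

Now put $\phi_l(v)=\sqrt{\lambda v}\,\partial_l\Lambda(v,v,\dots)$ and $\Phi_l(v)=\int_{1/A}^v\phi_l$. The derivative bounds give $|\Phi_l|+|\phi_l'|\le Cq^{l/2}$. Apply Taylor's theorem first to $\Lambda$ at the constant sequence $(v_j,v_j,\dots)$, and then to each $\Phi_l$ at $v_j$:

$$\begin{aligned}e_j&=\sum_{l\ge1}\phi_l(v_j)(v_{j-l}-v_j)+O\Big(q^j+\sum_{l\ge1}q^{l/2}(v_{j-l}-v_j)^2\Big)\\&=\sum_{l\ge1}\big(\Phi_l(v_{j-l})-\Phi_l(v_j)\big)+O\Big(q^j+\sum_{l\ge1}q^{l/2}(v_{j-l}-v_j)^2\Big).\end{aligned}$$

For fixed $l$, the sum over $j$ of $\Phi_l(v_{j-l})-\Phi_l(v_j)$ reduces to at most $2l$ terms, so it is $O(lq^{l/2})$. By (8), the remainders sum to $O(\Omega)$. This proves (7).

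By reversing time, (7) also holds for $e_j'=\sqrt{\lambda v_j^y}\,\bar Q_j-1$. By (6),

$$\lambda\bar P_jv_j^{xy}\bar Q_j=\rho(1+e_j)(1+e_j')+O(\operatorname{osc}(J_j)^2).$$

Sum over $j$ and use $2|e_je_j'|\le e_j^2+e_j'^2$. Since $1/N\le8g/n_0\le Cn_0^{-1/2}$, we obtain

$$|\bar S-\rho|\le C\Omega/N\le C\big(n_0^{-1/2}+r^2g^{2\alpha}\big).\tag{9}$$

*Step 2: the random error.* The $2N$ blocks are separated by $g$ unused observations. Split them off one at a time. This shows that their joint law is within $2N\beta(g+1)\le1/40$, in total variation, of the product of their laws. We may therefore work under the product law at a cost of $1/40$ in probability.

Under the product law, $\mathsf EV=v$ for each of the three statistics of a cell. The block means have bounded expectations and variances at most $C/g$, and only means from different blocks are multiplied. Hence $\|V-v\|_2\le Cg^{-1/2}$. Jensen's inequality gives $\mathsf E(V_j^x)^2\le\frac14\max_{s,t}\mathsf E(X_s-X_t)^4\le4A$. Therefore

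$$\mathsf E(1-\lambda V_j^x)^2\le1-2\lambda/A+4A\lambda^2=q^2,$$

and the same holds for $V_j^y$.

In each product occurring in $S$, all factors come from different cells. Thus $\mathsf ES=\bar S$, and $L_2$ norms multiply across factors. In particular, $\|P_j\|_2$ and $\|Q_j\|_2$ are at most $1/(1-q)$.

Replace the data of cell $l$ by an independent copy, and call the new statistic $S^{(l)}$. For $j>l$, this changes $P_j$ in $L_2$ by at most $Cg^{-1/2}\sum_{i\ge j-l}q^{i-1}$. The same argument applies to $Q_j$ for $j<l$. For $j=l$, only $V_j^{xy}$ changes. So $P_jV_j^{xy}Q_j$ changes by at most $Cg^{-1/2}q^{|j-l|}$ in $L_2$, and $\|S-S^{(l)}\|_2\le C/(N\sqrt g)$. The Efron–Stein inequality for functions of independent variables (Steele, 1986) gives

$$\operatorname{Var}S\le\frac12\sum_{l=1}^N\|S-S^{(l)}\|_2^2\le\frac C{Ng}\le\frac C{n_0}.$$

None of the constants so far depends on $D$. By (9) and Chebyshev's inequality, we can fix $D$ so large that, under the original law,

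$$\mathsf P\big(|S-\rho|>u/2+Cr^2g^{2\alpha}\big)\le1/20.$$

In $\mathcal F$, $g$ is constant. In $\mathcal G$, we have $g\le C\log(e/u)\le2C\log(e/r)$ for $r>0$, because $u\ge r^2$. In both classes $r^2g^{2\alpha}\le C\psi$. For large $C_1$ we conclude that $\mathsf P(|S-\rho|>u)\le1/20$.

*Step 3: the median.* If the median has error greater than $u$, then so do at least $M/2$ of the stretches. For independent stretches this has probability at most $2^M20^{-M/2}\le2^{-M}$. The bound is trivially valid for $M=0$ too.

In $\mathcal F$ the stretches are independent, and $M+1\ge cnu^2$. In $\mathcal G$ we have $M+1\ge c\min(nu^2,\sqrt n)$, and passing to independent stretches costs at most $M\beta(n_+)\le A\sqrt n\,e^{-\sqrt n/A}$. This gives the stated bounds. ∎

*Proof of Theorem 2.*

Take $C_0\ge2C_1$. Let $E$ be the event that every homogeneous active dyadic interval $I$ has an estimate $\hat\rho(I)$ within $w(|I|)$ of its correlation. By Theorem 1,

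$$\mathsf P(E^c)\le C\sum_n\frac Tn\,p(n,w(n)),$$

where the sum runs over the active lengths. In $\mathcal W$, we have $p(n,w(n))\le2h(K_n)$, so the summand is at most $Ch(\kappa)L_n^{-2}$. In $\mathcal G$ and $\mathcal F$, for large $C_0$, we have $p(n,w(n))\le2e^{-2(L_n+\kappa)}$, so the summand is at most $2e^{-\kappa}n/T$. Summing over powers of two gives $\mathsf P(E^c)\le C\pi$. From now on we work on $E$.

*The number of changes.* A homogeneous interval is not flagged. So the disjoint intervals $H_k$ each contain a change point, and $\hat\ell\le\ell$.

Now let Assumption 3 hold. The function $w$ is nonincreasing and exceeds $1$ on $(0,1)$, while $\delta_k/8\le1/4$. Hence $\Delta_k\ge48$, the length $n_k$ is active, and $n_k\le\Delta_k/24$.

Consider the triple of dyadic intervals of length $n_k$ whose middle part includes the time $\tau_k$. Its outer parts are homogeneous, with correlations $\rho^{(k-1)}$ and $\rho^{(k)}$. Their estimates differ by at least $\delta_k-2w(n_k)>2w(n_k)$, so the triple is flagged.

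By Step 2, this triple meets a kept interval of length at most $3n_k\le\Delta_k/8$, possibly the triple itself. That interval lies within distance $\Delta_k/4$ of $\tau_k$ and contains a change point. It therefore contains $\tau_k$ and no other change point. Hence $\hat\ell=\ell$, the interval $H_k$ contains $\tau_k$, and $|H_k|\le3n_k$.

*The levels.* The $k$-th gap lies in $(\tau_k,\tau_{k+1}]$ and has length at least $\frac34(\tau_{k+1}-\tau_k)$. Every interval includes a dyadic interval of more than a quarter of its length. The bound on $\hat\rho^{(k)}$ follows from the monotonicity of $w$. If the chosen interval is not active, the error is at most $1$ and the bound is trivial. By Assumption 3, the errors of $\hat\rho^{(k-1)}$ and $\hat\rho^{(k)}$ are both at most $\delta_k/8$.

*The dates.* Let $|H_k|=3\bar n$, so that $\bar n\le n_k$. The first value of $t$ in Step 4 is at distance less than $3\bar n$ from $\tau_k$. Passing from length $n$ to length $n/2$ moves $t$ by at most $n$. Hence $|\hat\tau_k-\tau_k|<5\bar n\le5n_k<\Delta_k/4$.

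It remains to prove (3). We have $\hat\delta_k\in[\frac34\delta_k,\frac54\delta_k]$. So $u$ belongs to the deterministic set $\mathcal U$ of powers of $1/2$ in $(\frac3{32}\delta_k,\frac5{16}\delta_k]$, which has at most two elements. In $\mathcal G$ and $\mathcal F$, these elements are at least $\frac34C_0\psi\ge C_1\psi$, so Theorem 1 applies to them.

Call a dyadic length $n\le n_k$ *bad* if, for some $u'\in\mathcal U$, some homogeneous dyadic interval $I\subset(\tau_k-4n,\tau_k+4n]$ of length $n$ has an estimate $\hat\rho(I,u')$ with error greater than $u'$. There are at most $16$ such pairs $(I,u')$. So $n$ is bad with probability at most $Cp(n,3\delta_k/32)$.

If $n$ is not bad, each of these intervals has an estimate within

$$u+\delta_k/8\le\hat\delta_k/4+\hat\delta_k/6<\hat\delta_k/2$$

of the estimated level on its own side of $\tau_k$. It is therefore early exactly when it lies to the left of the change.

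Suppose the current window contains $\tau_k$ and its parts have a length $n$ that is not bad. The window lies in $(\tau_k-4n,\tau_k+4n]$, so all its homogeneous parts are classified correctly. Hence $t$ equals $\tau_k$ rounded up or down to a multiple of $n$. Thus $|t-\tau_k|<n$, and the next window again contains $\tau_k$.

Let $n$ be a dyadic length such that no length in $[n,n_k]$ is bad. If $n\le\bar n$, induction gives $|t-\tau_k|<n$ at length $n$, and the later moves total less than $2n$. If $n>\bar n$, then $5\bar n<3n$. In both cases $|\hat\tau_k-\tau_k|<3n$.

For $z\ge12$ we have $z/(3\delta_k^2)\ge1$, and we take for $n$ the largest power of two not exceeding this number. Then

$$\mathsf P\big(E,\ \delta_k^2|\hat\tau_k-\tau_k|>z\big)\le C\sum_{j\ge0:\ z/(6\delta_k^2)<2^j\le T}p(2^j,3\delta_k/32).$$

The terms $h(2^ju^2)$, $e^{-c2^ju^2}$ and $e^{-c2^{j/2}}$, with $u=3\delta_k/32$, sum to at most $Ch(z)$, $Ce^{-cz}$ and $Ce^{-c\sqrt z}$, respectively. The remaining term in $\mathcal W$ does not depend on $j$ and occurs at most $C\log T$ times. This gives (3) for $z\ge12$. For $1\le z<12$ it holds after enlarging $C$. ∎

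*Proof of Corollary 1.*

For every fixed $\varepsilon\in(0,1]$ we have $w(\varepsilon T)\to0$. Hence Assumption 3 holds for large $T$, and $n_k=o(T)$. Also $\pi\to0$, so consistency follows from Theorem 2. If $r_T$ decays polynomially, the term with $\log T$ in (3) tends to zero, which gives the $O_P(1)$ bound.

In Galeano and Wied (2014), $\theta_t$ is constant and $U_t$ is bounded in $L_\nu$ for some $\nu>2$. So Assumption 1 holds with $r=0$. They further assume that $Z_t$ is $L_2$ near-epoch dependent (NED) of size $-(\nu-1)/(\nu-2)$, with bounded constants, on a strongly mixing sequence of size $-\nu/(\nu-2)$.

By Cauchy–Schwarz, $U_t$ is $L_1$-NED of the same size. Interpolation between $L_1$ and $L_\nu$ multiplies the size by $(\nu-2)/(2\nu-2)$, so $U_t$ is $L_2$-NED of size $-1/2$. A centered $L_\nu$-bounded sequence with these NED and mixing sizes is an $L_2$-mixingale of size $-1/2$ with bounded constants (Davidson, 1994, Theorem 17.5). For mixingales of this size, the second moment of a sum is at most a fixed multiple of the sum of the squared constants (McLeish, 1975). Applied to $a_t(U_{t,i}-\mathsf EU_{t,i})$, this gives (2). ∎

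*Proof of Theorem 3.*

In this proof, constants do not depend on $A$. Put $M=\lfloor T/\Delta\rfloor-2\ge T/(4\Delta)$ and $I_i=(i\Delta,(i+1)\Delta]$ for $i=1,\dots,M$.

**(a)** The *alternatives* will consist of independent centered Gaussian observations whose correlation on one $I_i$ differs by $\delta$ from its constant value elsewhere. They have two change points, with $\delta_k=\delta$ and $\Delta_k=\Delta$.

It suffices to find a mixture of alternatives within total variation distance $1/2$ of a member of the class without change points. The error probability under that member and the average error probability under the alternatives then sum to at least $1/2$. Since $\delta_*(\Delta)$ is a sum of two terms, $\delta$ is at most $2c_0$ times one of them. We treat the terms separately.

*The first term in $\mathcal G$ and $\mathcal F$.* Let $\mathsf P_0$ be standard Gaussian. Let $\mathsf P_i$ have unit variances, correlation $\delta$ on $I_i$ and correlation zero elsewhere. For one observation in $I_i$, the likelihood ratio has second moment $1/(1-\delta^2)$ under $\mathsf P_0$. The $I_i$ are disjoint, so

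$$\chi^2\Big(\frac1M\sum_i\mathsf P_i\,\Big\|\,\mathsf P_0\Big)=\frac{(1-\delta^2)^{-\Delta}-1}M\le\frac{e^{2\Delta\delta^2}-1}M.\tag{10}$$

Since $\Delta\delta^2\le4c_0^2\log(4eM)$, this is at most $1$ for small $c_0$. The total variation distance is at most $\frac12\sqrt{\chi^2}\le\frac12$.

*The first term in $\mathcal W$.* Use unit variances and correlation $\pm\delta$ on $I_i$, zero elsewhere, with the sign and $i$ independent and uniform. The mixture has constant means and variances, and correlation zero throughout. We check that it satisfies (2).

Given the sign and $i$, the variance of $\sum_ta_tU_{t,j}$ is at most $C\sum_ta_t^2$ for every coordinate $j$. The conditional mean is random only for the coordinate $X_tY_t$, where its variance is

$$\frac{\delta^2}M\sum_i\Big(\sum_{t\in I_i}a_t\Big)^2\le\frac{\delta^2\Delta}M\sum_ta_t^2\le16c_0^2\sum_ta_t^2 .$$

So the mixture itself is a member of $\mathcal W$ without change points.

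*The second term.* Here $r>0$. For an integer $g\ge1$, let $\xi_j$, $j\in\mathbb Z$, be independent Bernoulli variables with mean $1/(4g)$. Put

$$\zeta_t^0=\max_j\ \xi_j\,(1-|t-j|/g)_+,\qquad \zeta_t=\zeta_t^0-\mathsf E\zeta_t^0 .$$

The process $\zeta$ is stationary, and $\zeta_t$ depends only on the $\xi_j$ with $|j-t|<g$. Every path satisfies

$$|\zeta_t|\le1,\qquad |\zeta_s-\zeta_t|\le\min(1,|s-t|/g)\le(|s-t|/g)^\alpha .$$

Also $\mathsf P(\zeta_t^0=0)\ge1/2$ and $\mathsf P(\zeta_t^0\ge1/2)\ge1-e^{-1/4}\ge1/5$. Hence $\operatorname{Var}\zeta_t\ge1/40$. Since $\sqrt{1+y}\le1+y/2-y^2/16$ for $|y|\le1/2$,

$$\sigma_g(\eta):=\mathsf E\sqrt{1+\eta\zeta_t}\le1-\eta^2/640\qquad(0\le\eta\le1/2).\tag{11}$$

Put $\bar\eta=\sqrt{1280\,\delta}$, which is at most $1/2$ for small $c_0$, and choose $g=\lceil(\bar\eta/r)^{1/\alpha}\rceil$. The continuous function $(\frac12+\delta)\sigma_g(\eta)$ exceeds $\frac12$ at $\eta=0$. By (11), it is below $\frac12$ at $\bar\eta$. Choose $\eta\in(0,\bar\eta)$ at which it equals $\frac12$.

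Given $i$ and the path $\zeta$, let the observations be independent centered Gaussian with $\operatorname{Var}Y_t=1$ and

$$(\operatorname{Var}X_t,\ \rho_t)=\begin{cases}(1+\eta\zeta_t,\ \tfrac12+\delta),&t\in I_i,\\(1,\ \tfrac12),&t\notin I_i.\end{cases}$$

Inside $I_i$ we have $|\theta_s-\theta_t|\le r|s-t|^\alpha$. At most two increments in (1) enter or leave $I_i$, and each is at most $1/2$. So every such distribution is an alternative in the class, for $A\ge A_0$.

Now mix over $\zeta$. In $\mathcal W$ mix also over a uniform $i$, and in $\mathcal G$ and $\mathcal F$ take $i=1$. By the choice of $\eta$, the mixture has zero means, unit variances and correlation $\frac12$ at every time. Its fourth moments are bounded. It remains to check Assumption 2 for the mixture.

Given $i$, each coordinate of $\mathsf E(U_t\mid i,\zeta)-\mathsf EU_t$ vanishes outside $I_i$. On $I_i$ it is a centered function of $\zeta_t$ bounded by $2\eta$, and these functions are independent at lags of $2g$ or more. Decomposing the variance as before, (2) holds with the constant

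$$C(1+g\eta^2)\ \text{ for fixed }i,\qquad C(1+g\eta^2/M)\ \text{ for uniform }i.\tag{12}$$

In $\mathcal W$, we have $\delta\le2c_0\psi(T/\Delta)^\omega$. Hence

$$g\eta^2\le\bar\eta^2+(\bar\eta^2/\psi)^{1/\omega}\le CT/\Delta\le CM,$$

and (12) gives (2).

In $\mathcal F$, we have $\delta\le2c_0r^2$, so $\bar\eta\le r$ and $g=1$ for small $c_0$. The observations are then independent under the mixture.

In $\mathcal G$, for small $c_0$ we have $\bar\eta\le r\big(\frac14\log(e/r)\big)^\alpha$, so $g\le1+\frac14\log(e/r)$. Therefore

$$\eta ge^{2g}\le C\sqrt r\,\log^2(e/r)\le C.\tag{13}$$

By (12) and (13), condition (2) holds. Clearly $\beta(k)=0$ for $k\ge2g$. For smaller $k$, fix $t$ and reset the conditional variance of $X_s$ to $1$ for $t<s\le t+2g$. By Pinsker's inequality, each of these at most $2g$ changes costs at most $C\eta$ in total variation. After them, $(Z_s)_{s\le t}$ and $(Z_s)_{s>t}$ are independent. Thus, by (13), $\beta(k)\le C\eta g\le Ce^{-k}$ for $k<2g$. The mixture belongs to $\mathcal G$ for $A\ge A_0$, which completes (a).

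**(b)** Put $n=\lfloor1/(4\delta^2)\rfloor$, so that $1/(8\delta^2)\le n\le T/4$. Take independent Gaussian observations with standard margins. Let the correlation change from $0$ to $\delta$ either at $\lceil T/4\rceil$ or at $\lceil T/4\rceil+n$. As in (10), the $\chi^2$ divergence of the first law from the second is at most $e^{2n\delta^2}-1<1$. So their total variation distance is at most $1/2$. The two events that $\tilde\tau$ is at distance less than $n/2$ from the respective change point are disjoint. Under one of the laws, the error is therefore at least $n/2\ge1/(16\delta^2)$ with probability at least $1/4$.

**(c)** Use the last construction in (a) with $g=1$, $\eta=r$ and $i=1$, but with conditional correlation $\frac12$ at all times. Each conditional law is a member of the class without change points. Their mixture $\mathsf Q$ has independent observations and constant means and variances. Its correlation is $\sigma_1(r)/2$ on $I_1$ and $\frac12$ elsewhere, and by (11) these differ by at least $r^2/1280$. The claim follows by averaging the bound $\mathsf P(\tilde\ell>0)\le\varepsilon$ over $\zeta$. ∎

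*Proof of Corollary 2.*

In the proof of Theorem 2, require the event $E$ for all pairs, and call a length bad if it is bad for some pair. This multiplies the probability bounds by at most $d^2$. The triple around $\tau_k$ is flagged by a pair whose change equals $\delta_k$. All entries of the two adjacent levels are estimated within $\delta_k/8$, so the largest estimated change lies in $[\frac34\delta_k,\frac54\delta_k]$. These are the only facts about the selected pair that the dating argument uses.

For the first term of the lower bound, choose the changing pair uniformly among $\lfloor d/2\rfloor$ disjoint pairs. This replaces $M$ by $M\lfloor d/2\rfloor$ in (10). For the second term, append $d-2$ independent standard Gaussian coordinates to the bivariate construction. ∎
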